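\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Multi}{\textnormal{\textsc{Multicast}}}
\newcommand{\Uni}{\textnormal{\textsc{Unicast}}}
\newcommand{\TwoUni}{\textnormal{\textsc{Two-Unicast}}}
\newcommand{\Fix}{\textnormal{\textsc{Fixed-Points}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\problembox}[3]{\par\medskip\noindent
  \parbox{\linewidth}{#1\\[2pt]\textit{Instance:} #2\\[1pt]
  \textit{Question:} #3}\par\medskip}

\title{Network Coding over a Fixed Alphabet Is NP-Complete\\
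for a Fixed Number of Sessions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether an acyclic network has a network
code when the alphabet, the number of sessions, and their rates are all fixed.
Polynomial-time algorithms are known for routing, for linear codes, and for
arbitrary codes with two unit-rate sessions. We show that they do not extend to
the general case unless $\mathrm{P}=\mathrm{NP}$. For every alphabet size
$q\ge2$ there is a constant $k$ such that solvability with $k$ unit-rate unicast
sessions is NP-complete. The same holds for two unicast sessions of fixed rate,
and for one multicast session with a fixed rate and a fixed number of receivers.
The proof traces differences between messages backwards through a ladder of
tight cuts, in which each rung can succeed only by passing the same nonlinear
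task to the next. One receiver thereby enforces arbitrarily many decoding
demands. As a consequence, over a fixed alphabet the number of coding nodes
needed for multicast is not bounded by any function of the rate and the number
of receivers. We also deduce that, for every sufficiently large fixed $K$, it is
NP-complete to decide whether an unsigned digraph is the interaction graph of a
Boolean network with at least $K$ fixed points.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that each of $k$ senders in an acyclic network has one symbol for its
own receiver, and that every link carries one symbol. How hard is it to tell
whether all the symbols can be delivered? If nodes only forward what they
receive, this is the disjoint paths problem, which is polynomial for every fixed
$k$ \cite{fhw}. In network coding \cite{acly}, a node may send any function of
what it receives. The resulting question is called the $k$-pair or
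multiple-unicast problem.

There is good reason to expect a small number of sessions to help here too. Over
an alphabet of size $q$, a link carries one of $q^{q^k}$ functions of the
messages. In a large network these functions repeat, and a node that recomputes
a function already available upstream looks as if it could copy it instead.
Moreover, the only constraints on a code are those at the $k$ receivers. One
might therefore hope that every solvable network has a solution on boundedly
many paths, which could then be found in polynomial time. This leads to the
question we address:
\begin{quote}
\itshape
With the alphabet and the number of sessions fixed, can the existence of a
network code be decided in polynomial time?
\end{quote}

The cases understood so far all have a positive answer. For $k=2$, Wang and
Shroff \cite{ws} and Cai, Letaief, Fan and Feng \cite{clff} showed that a
network is solvable exactly when it contains one of four configurations. Iwama,
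Nishimura, Paterson, Raymond and Yamashita \cite{inpry} gave a polynomial-time
algorithm for every fixed $k$ when the code must be linear over a fixed field.
The known hardness proofs, starting with that of Lehman and Lehman \cite{ll},
let the number of receivers or the rates grow with the instance. To our
knowledge, the complexity for arbitrary codes over a fixed alphabet had not been
determined for any fixed $k\ge3$.

We show that the answer is negative unless $\mathrm{P}=\mathrm{NP}$. For every
$q\ge2$, solvability over $q$ symbols is NP-complete for a single multicast
session whose rate and number of receivers are constants
(Theorem~\ref{thm:main}). It is then also NP-complete for every sufficiently
large fixed number of unit-rate unicast sessions, and for two unicast sessions
of sufficiently large fixed rate (Theorem~\ref{thm:unicast}). Two sessions is
the least possible, since one unicast session is a maximum flow problem.
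Table~\ref{tab:landscape} compares these results with the tractable cases.

One step of our proof parallels an idea of Jiang, Gao and Cai \cite{jgc}, who study the
training of binary neural networks with few inputs and outputs. They compare two
examples and trace a change at an output back to the inputs. In this way a small
data set dictates what happens throughout an arbitrarily large architecture.
Their gates are monotone, so the paths traced along a chain of examples are
disjoint, and fitting the data becomes routing. With arbitrary gates the traced
paths can overlap, but each of them still crosses every cut. They also prove
that a tree of gates cannot enforce unboundedly many independent checks, because
it can copy one good signal and ignore the others. They point out that this
limitation does not cover correlated checks or shared vertices.

Both features are present in a gadget that we call a \emph{ladder}
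(Figure~\ref{fig:ladder}). Two data symbols must pass through a long sequence of
cuts of size two. The first arrives spread over two symbols, as a point of a
$q$-element set. The gate that must compress it does not know this set exactly
and needs help. The only way to help is to spread the second data symbol in the
same manner, so the task reappears at the next rung. We prove that every rung
must then know its own set exactly (Theorem~\ref{thm:ladder}). Each rung thus
behaves like a receiver, although only the end of the ladder is tested. A second
gadget, of constant size, produces the correlated inputs that the ladder needs
(Theorem~\ref{thm:rigid}).

The construction has two further consequences. Langberg, Sprintson and Bruck
\cite{lsb} proved that acyclic multicast of rate $h$ to $\omega$ receivers needs
only $O(h^3\omega^2)$ coding nodes when the field may be chosen large enough.
Over a fixed alphabet there is no bound in terms of $h$ and $\omega$ at all
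(Corollary~\ref{cor:witness}). Second, consider the problem of deciding whether
a digraph is the interaction graph of a Boolean network with at least $K$ fixed
points. For signed digraphs it is NP-complete for every $K\ge2$ \cite{bdpr}. For
unsigned digraphs, Bridoux, Gadouleau, Kutner and Richard \cite{bgkr} note that
it is polynomial for $K\le2$, and prove hardness for \emph{exactly} $K$ fixed
points. We show that ``at least $K$'' is NP-complete on unsigned digraphs for
every large fixed $K$ (Theorem~\ref{thm:fix}).

\begin{table}[t]
\caption{Solvability of acyclic networks over a fixed alphabet of size $q$. The
constants $h_0$, $\omega_0$ and $k_0$ depend only on $q$.}
\label{tab:landscape}
\medskip
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Demands & Codes & Complexity\\
\midrule
$k$ unit-rate unicasts, $k$ fixed & routing & P \cite{fhw}\\
$k$ unit-rate unicasts, $k$ fixed & linear & P \cite{inpry}\\
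Two unit-rate unicasts & arbitrary & P \cite{ws,clff}\\
Multicast, at most $q$ receivers, $q$ a prime power & arbitrary & P \cite{jaggi}\\
\midrule
Multicast of rate $h_0$ to $\omega_0$ receivers & arbitrary
  & NP-complete (\ref{thm:main})\\
$k$ unit-rate unicasts, $k\ge k_0$ fixed & arbitrary
  & NP-complete (\ref{thm:unicast})\\
Two unicasts of fixed rate $k\ge k_0$ & arbitrary
  & NP-complete (\ref{thm:unicast})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
With unboundedly many terminals, network coding over a fixed alphabet is also
hard to approximate \cite{ls}, and solvability over an unspecified alphabet is
undecidable \cite{li}. Our encoding of graph coloring, with one symbol per
vertex and one decoding demand per edge, is adapted from \cite{ll}. The new
point is that these demands need no receivers. The passage from multicast to
unicast is due to Dougherty and Zeger \cite{dz}, and the passage to two sessions
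follows Kamath, Anantharam, Tse and Wang \cite{katw}. We include proofs of both
to confirm that the alphabet is preserved. The link between network codes and
fixed points is due to Riis \cite{riis}.

Several classical ideas enter the gadgets. Zero-error compression with side
information was identified as a coloring problem by Witsenhausen \cite{wit}. The
counting step of the ladder theorem follows the standard proof that Kneser
graphs are cores \cite[Chapter~7]{gr}, and the wiring resembles a Feistel
cipher. Networks that force algebraic or entropic structure on their solutions
appear in \cite{dfz,cg,li}. Our source gadget forces prescribed functions by
listing all balanced functions, in the spirit of the long code \cite{bgs}.

\section{Model and Preliminaries}
\label{sec:prelim}

Fix $q\ge2$ and the alphabet $A=\mathbb{Z}_q$. Constants, including those hidden
in $O(\cdot)$, may depend on $q$. We write $[n]=\{1,\dots,n\}$. For functions
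$F,G$ on a common domain, $F$ \emph{determines} $G$ if $F(a)=F(b)$ implies
$G(a)=G(b)$.

\paragraph{Networks and codes.}
A \emph{network} is a DAG whose vertices are \emph{sources}, \emph{gates} and
\emph{receivers}. A vertex \emph{reads} its in-neighbors. A source reads
nothing; it has a \emph{rate} $h\ge1$ and holds a message in $A^h$. The messages
of different sources vary independently. A receiver reads only gates, is read by
nothing, and \emph{demands} the message of one source.

A \emph{code} assigns to each gate an arbitrary function from the values it
reads to $A$. The value of every gate is then a function of the messages. The
code is a \emph{solution} if the values read by each receiver determine its
demand, and the network is \emph{solvable} if it has a solution. A gate plays
the role of a unit-capacity link. Appendix~\ref{app:prelim} gives the routine
translation to and from the usual model, in which symbols are carried by edges.

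\problembox{$\Multi(q,h,\omega)$}
{a network with one source, of rate $h$, and $\omega$ receivers.}
{Is the network solvable over $A$?}

In $\Uni(q,k)$ there are $k$ sources of rate one and $k$ receivers, and receiver
$j$ demands message $j$. In $\TwoUni(q,k)$ there are two sources of rate $k$ and
two receivers, one for each message. In all three problems only the graph is
part of the input.

\begin{lemma}[Upper bounds]
\label{lem:np}
The three problems are in NP and can be solved in time $2^{O(n)}$ on networks
with $n$ vertices.
\end{lemma}

\begin{proof}
For each gate, guess the table of its value as a function of the messages. Each
table has constant size. By comparing pairs of message tuples, check that the
values read by each gate determine its value, and that the values read by each
receiver determine its demand. There are $2^{O(n)}$ possible guesses.
\end{proof}

The next lemma is the part of the predecessor tracing of \cite{jgc} that needs
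no monotonicity. It holds for vertices with values in arbitrary sets.

\begin{lemma}[Tracing]
\label{lem:trace}
Fix a code and two assignments to the sources. Say that a source or gate
\emph{changes} if its two values differ. Every gate that changes is the end of a
path that starts at a source and consists of vertices that change.
\end{lemma}

\begin{proof}
A gate that changes reads a vertex that changes. Step to that vertex and repeat.
The graph is acyclic, so the process stops at a source.
\end{proof}

\section{The Ladder: One Receiver Enforces Many Demands}
\label{sec:ladder}

In this section the gates are given correlated side information.
Section~\ref{sec:multicast} shows how to generate it from an ordinary source.

\subsection{Rainbow Colorings and Hints}

Let $B=A^2$, and let $T$ be the set of all $q$-element subsets of $B$. A
\emph{coloring} is a map $B\to A$. It is \emph{rainbow} on $t\in T$ if it maps
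$t$ onto $A$, or equivalently if it is injective on $t$. Such a coloring
compresses a point of $t$ to one symbol without loss.

Let $L$ be the odd member of $\{q+1,q+2\}$. Since $q-2+L\le2q\le|B|$, we can fix
a set $Q\subseteq B$ of size $q-2$ and distinct points $b_i\in B\setminus Q$ for
$i\in\mathbb{Z}_L$. Put
\[
C_i=Q\cup\{b_i,b_{i+1}\}\in T\qquad(i\in\mathbb{Z}_L).
\]

\begin{lemma}[Two obstructions]
\label{lem:obstructions}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item No coloring is rainbow on all the sets $C_i$. For each $i$, some coloring
  is rainbow on all $C_j$ with $j\ne i$.
\item If a nonempty subfamily of $T$ has no common point, then it has members
  $D_i$, $i\in\mathbb{Z}_L$, not necessarily distinct, with
  $\bigcap_iD_i=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A coloring is rainbow on $C_i$ exactly when it uses $q-2$ distinct colors on
$Q$ and the other two colors on $b_i$ and $b_{i+1}$. The pairs $b_ib_{i+1}$ form
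an odd cycle. This cycle is not $2$-colorable, and becomes so when any edge is
removed.

(b) Take any member, and for each of its $q$ points take a member missing that
point. These $q+1\le L$ sets have no common point. Repeat one of them if
necessary.
\end{proof}

\begin{definition}[Hints and states]
\label{def:state}
A \emph{test} is a set $\{(C_i,D_i):i\in\mathbb{Z}_L\}\subseteq T\times T$ with
$\bigcap_iD_i=\emptyset$. A \emph{hint} is a test or a one-element subset of
$T\times T$. A \emph{state} is a tuple $z=(t_0,t_1,s_0,s_1)$ in which
$t_0,t_1\in T$ and $s_0,s_1$ are hints with $(t_0,t_1)\in s_0$ and
$(t_1,t_0)\in s_1$. Let $Z$ be the set of states.
\end{definition}

We read the subscripts of $t$ and $s$ modulo two, so that
$(t_{n-1},t_n)\in s_{n-1}$ for every $n$. A hint is thus a list of candidates
for a pair of consecutive sets. Every candidate does occur.

\begin{fact}
\label{fact:extend}
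For every $n$, every hint $s$ and every $(t,t')\in s$, some state has
$t_{n-1}=t$, $t_n=t'$ and $s_{n-1}=s$. In particular, every member of $T$ occurs
as $t_n$.
\end{fact}

\begin{proof}
Take $s_n=\{(t',t)\}$.
\end{proof}

A hint together with one point of the second set is enough to compress the
first set.

\begin{lemma}[Using a hint]
\label{lem:hint}
For every hint $s$ and every $b\in B$ there is a coloring $\chi_{s,b}$ that is
rainbow on $t$ whenever $(t,t')\in s$ and $b\in t'$.
\end{lemma}

\begin{proof}
This is clear if $s$ has one element. If $s$ is a test, choose $i$ with
$b\notin D_i$ and apply Lemma~\ref{lem:obstructions}(a).
\end{proof}

\subsection{Every Rung Must Decode}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,x=1.35cm,y=1cm,
  one/.style={circle,draw,minimum size=10.5mm,inner sep=0pt,font=\small},
  two/.style={rectangle,draw,very thick,minimum height=8mm,
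    minimum width=12mm,font=\small},
  side/.style={font=\small}]
\node[two] (w0) at (0,0) {$w_{n-1}$};
\node[one] (v1) at (0,1.6) {$v_n$};
\node[two] (w1) at (1.8,1.6) {$w_n$};
\node[one] (v2) at (3.2,0) {$v_{n+1}$};
\node[two] (w2) at (5,0) {$w_{n+1}$};
\node[one] (v3) at (6.4,1.6) {$v_{n+2}$};
\node[side] (r1) at (1.8,2.9) {$\rho_n(t_n)$};
\node[side] (s0) at (3.2,-1.3) {$s_{n-1}$};
\node[side] (r2) at (5,-1.3) {$\rho_{n+1}(t_{n+1})$};
\node[side] (s1) at (6.4,2.9) {$s_n$};
\draw[->] (v1)--(w1); \draw[->] (v2)--(w2);
\draw[->,very thick] (w0)--(v2); \draw[->,very thick] (w1)--(v2);
\draw[->,very thick] (w1)--(v3); \draw[->,very thick] (w2)--(v3);
\draw[->,dashed] (r1)--(w1); \draw[->,dashed] (s0)--(v2);
\draw[->,dashed] (r2)--(w2); \draw[->,dashed] (s1)--(v3);
\end{tikzpicture}
\caption{Two rungs of a ladder. Circles carry one symbol, boxes carry two, and
dashed arcs carry side information. The box $w_n$ transports $v_n$ and also
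tells $v_{n+1}$ how to compress $w_{n-1}$. It can do both only if
$\rho_n(t_n)$ determines $t_n$.}
\label{fig:ladder}
\end{figure}

\begin{definition}[Ladder]
\label{def:ladder}
A \emph{ladder} with $N$ rungs is given by \emph{advice functions}
$\rho_1,\dots,\rho_N$ with domain $T$. Its inputs are a state $z$ and
\emph{data} $(w_0,v_1)\in t_0\times A$. A \emph{code} for the ladder consists of
functions $f_n,g_n$, $n\in[N]$, which define
\begin{equation}
\label{eq:rung}
w_n=f_n\bigl(v_n,\rho_n(t_n)\bigr)\in B,\qquad
v_{n+1}=g_n\bigl(w_{n-1},w_n,s_{n-1}\bigr)\in A.
\end{equation}
The code is \emph{lossless} if, in every state, the map
$(w_0,v_1)\mapsto(w_N,v_{N+1})$ is injective on $t_0\times A$.
\end{definition}

Thus a code is lossless when one receiver at the end, knowing the state, can
recover the data. For a given code and $t\in T$, put
\[
H_0(t)=t,\qquad H_n(t)=\{f_n(v,\rho_n(t)):v\in A\}\quad(n\in[N]).
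\]
We always have $w_n\in H_n(t_n)$. The set $H_n(t_n)$ does not depend on the
other components of the state.

\begin{lemma}[Tight cuts]
\label{lem:tight}
Fix a lossless code, a state, and $n\in[N]$.
\begin{enumerate}[label=(\alph*),nosep]
\item As the data vary, $(v_n,v_{n+1})$ takes every value in $A^2$. Moreover,
  $|H_n(t_n)|=q$.
\item For every $b\in H_n(t_n)$, the coloring $g_n(\cdot,b,s_{n-1})$ maps
  $H_{n-1}(t_{n-1})$ onto $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regard $w_0$, $v_1$ and the side information as sources, and call
$\{w_j,v_{j+1}\}$ level $j$. Compare two different choices of data in the given
state. Some vertex of level $N$ changes and the side information does not. By
Lemma~\ref{lem:trace}, a path of changing vertices runs from level $0$ to level
$N$. Each of its arcs stays in a level or goes up by one, so it meets level $n$.

Hence $(w_n,v_{n+1})$ takes $q^2$ distinct values. It is the image of
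$(v_n,v_{n+1})\in A^2$ under $(v,a)\mapsto(f_n(v,\rho_n(t_n)),a)$. So
$(v_n,v_{n+1})$ takes all $q^2$ values and $f_n(\cdot,\rho_n(t_n))$ is
injective.

(b) Write $b=f_n(v,\rho_n(t_n))$ and let $a\in A$. By (a), some data give
$(v_n,v_{n+1})=(v,a)$. For these data $w_n=b$, so $g_n(w_{n-1},b,s_{n-1})=a$
with $w_{n-1}\in H_{n-1}(t_{n-1})$.
\end{proof}

\begin{theorem}[Ladder theorem]
\label{thm:ladder}
A ladder has a lossless code if and only if every advice function $\rho_n$ is
injective. Moreover, for every lossless code and every $n$ there is a
permutation $\pi_n$ of $B$ such that $H_n(t)=\pi_n(t)$ for all $t\in T$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Number the points of each $t\in T$ by the elements of $A$.
Since $\rho_n$ is injective, we may let $f_n(v,\rho_n(t))$ be the point of $t$
numbered $v$. Let $g_n(w,b,s)=\chi_{s,b}(w)$, with $\chi_{s,b}$ as in
Lemma~\ref{lem:hint}. Fix a state. Then $w_n\in t_n$ for all $n\ge0$, and $w_n$
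determines $v_n$ for $n\ge1$. Since $(t_{n-1},t_n)\in s_{n-1}$ and $w_n\in t_n$,
the coloring $\chi_{s_{n-1},w_n}$ is injective on $t_{n-1}$. So
$(w_n,v_{n+1})$ determines $(w_{n-1},v_n)$ for every $n\in[N]$, and the code is
lossless.

\emph{Necessity.} Fix a lossless code. We construct $\pi_n$ by induction,
starting from the identity $\pi_0$. Let $n\ge1$, and for $b\in B$ put
\[
F_b=\{t\in T:b\in H_n(t)\}.
\]
We claim that some point $\tau(b)\in B$ lies in every member of $F_b$. Suppose
not. Then $F_b$ is nonempty, and by Lemma~\ref{lem:obstructions}(b) it has
members $D_i$ such that $s=\{(C_i,D_i):i\in\mathbb{Z}_L\}$ is a test. For each
$i$, Fact~\ref{fact:extend} gives a state with $t_{n-1}=C_i$, $t_n=D_i$ and
$s_{n-1}=s$. Since $b\in H_n(D_i)$, Lemma~\ref{lem:tight}(b) shows that
$g_n(\cdot,b,s)$ maps $H_{n-1}(C_i)=\pi_{n-1}(C_i)$ onto $A$. The single
coloring $w\mapsto g_n(\pi_{n-1}(w),b,s)$ is therefore rainbow on every $C_i$.
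This contradicts Lemma~\ref{lem:obstructions}(a) and proves the claim.

The claim gives $|F_b|\le\binom{q^2-1}{q-1}$ for each of the $q^2$ points $b$.
By Lemma~\ref{lem:tight}(a) and Fact~\ref{fact:extend}, every $H_n(t)$ has $q$
elements, so
\[
\sum_{b\in B}|F_b|=\sum_{t\in T}|H_n(t)|=q\binom{q^2}{q}=q^2\binom{q^2-1}{q-1}.
\]
Hence each $F_b$ consists of \emph{all} members of $T$ that contain $\tau(b)$.
In other words, $H_n(t)=\tau^{-1}(t)$ for every $t\in T$.

In particular $|\tau^{-1}(t)|=q$ for every $t\in T$. Given distinct $y,y'\in B$,
apply this to $S\cup\{y\}$ and $S\cup\{y'\}$, where $S$ is a set of $q-1$ other
points. We get $|\tau^{-1}(y)|=|\tau^{-1}(y')|$. All fibers of $\tau:B\to B$
thus have the same size, so $\tau$ is a permutation. Take $\pi_n=\tau^{-1}$.

Finally, $\rho_n(t)$ determines $H_n(t)=\pi_n(t)$, which determines $t$. So
$\rho_n$ is injective.
\end{proof}

\section{Multicast: Solving Is Coloring}
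\label{sec:multicast}

In a real network the source chooses what to send. A gate meant to carry only a
hint could be used to carry the data. We first remove this freedom, using a
number of receivers that does not depend on the length of the ladder.

\subsection{A Rigid Source}

Let $X=A^h$ with $h\ge4$. A function $\beta:X\to A$ is \emph{balanced} if all
its fibers have size $q^{h-1}$. Let $\calB$ be the set of balanced functions. A
subfamily of $\calB$ is \emph{separating} if its members together determine the
point of $X$.

The \emph{rigid source} of rate $h$ is the following network. It has one source,
with message $x\in X$. For every $\beta\in\calB$ it has a gate $e_\beta$ that
reads the source. For every separating family $\mathcal{S}\subseteq\calB$ it has
a receiver that reads the gates $e_\beta$, $\beta\in\mathcal{S}$. Setting
$e_\beta(x)=\beta(x)$ gives a solution, and up to renaming there is no other.

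\begin{theorem}[Rigidity]
\label{thm:rigid}
In every solution of the rigid source there are a permutation $\sigma$ of $X$
and permutations $\lambda_\beta$ of $A$ such that
$e_\beta=\lambda_\beta\circ\beta\circ\sigma$ for all $\beta\in\calB$.
\end{theorem}

\begin{proof}
A \emph{pair} is a two-element subset of $X$, and we write $xy$ for $\{x,y\}$.
For a pair $P$ let
\[
I_P=\{\beta\in\calB:\beta\text{ is constant on }P\},\qquad
J_P=\{\beta\in\calB:e_\beta\text{ is constant on }P\}.
\]
By symmetry all the sets $I_P$ have the same size, and they are nonempty.

\emph{A map on pairs.} The family $J_P$ is not separating, since otherwise its
receiver would confuse the two points of $P$. So $J_P\subseteq I_{\psi(P)}$ for
some pair $\psi(P)$. By convexity, among all functions $X\to A$, exactly the
balanced ones are constant on the least number of pairs. Summing over $\beta$
gives $\sum_P|J_P|\ge\sum_P|I_P|$. Since $|J_P|\le|I_{\psi(P)}|=|I_P|$, equality
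holds throughout. Thus every $e_\beta$ is balanced, and
\begin{equation}
\label{eq:psi}
J_P=I_{\psi(P)}\quad\text{for every pair }P.
\end{equation}

\emph{Images of triangles.} Suppose that $I_P\cap I_{P'}\subseteq I_{P''}$. We
claim that $P''$ lies inside one component of the graph on $X$ with edges $P$
and $P'$. Otherwise let $C$ be the component of one point of $P''$. It has at
most three points, and $(P\cup P'\cup P'')\setminus C$ has at most five. As
$q^{h-1}\ge8$, some balanced function is $0$ on the first set and $1$ on the
second. It lies in $I_P\cap I_{P'}$ but not in $I_{P''}$, a contradiction.

For distinct $x,y,z\in X$, the intersection of any two of
$J_{xy},J_{xz},J_{yz}$ is contained in the third. By \eqref{eq:psi} and the
claim, if two of $\psi(xy),\psi(xz),\psi(yz)$ are equal then all three are.
If they are distinct, they are the three sides of a triangle.

\emph{No triangle collapses.} Suppose that
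$\psi(xy)=\psi(xz)=\psi(yz)=ab$, and let $u\notin\{x,y,z\}$. Assume that
$\psi(ux)\ne ab$. The triangle $uxy$ then gives, after exchanging $a$ and $b$ if
necessary, $\psi(ux)=ac$ and $\psi(uy)=bc$ with $c\notin\{a,b\}$. The triangle
$uxz$ gives $\psi(uz)=bc$. So exactly two sides of $uyz$ have the same image,
which is impossible. Hence $\psi(ux)=ab$ for every $u\ne x$. By \eqref{eq:psi},
$e_\beta$ is then constant for each $\beta\in I_{ab}$, although it is balanced.
This contradiction shows that $\psi$ maps every triangle onto a triangle.

\emph{A map on points.} For fixed $x$, the pairs $\psi(xy)$ with $y\ne x$ are
distinct and pairwise intersecting. There are more than three of them, so they
have a common point $\sigma(x)$. If $\sigma(x)=\sigma(y)$ with $x\ne y$, this
point would lie on all three sides of the image of a triangle $xyz$. So $\sigma$
is a permutation and $\psi(xy)=\{\sigma(x),\sigma(y)\}$. Now \eqref{eq:psi} says
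that $e_\beta(x)=e_\beta(y)$ if and only if
$\beta(\sigma(x))=\beta(\sigma(y))$, which proves the theorem.
\end{proof}

\begin{corollary}[Normalization]
\label{cor:normal}
Extend the rigid source by further gates and receivers, none of which reads the
source. If the resulting multicast network is solvable, then it has a solution
with $e_\beta=\beta$ for all $\beta\in\calB$.
\end{corollary}

\begin{proof}
Take a solution and apply Theorem~\ref{thm:rigid}. Run the code on
$\sigma^{-1}(x)$ in place of $x$. Every receiver recovers $\sigma^{-1}(x)$, and
hence $x$. Then move each permutation $\lambda_\beta$ from $e_\beta$ into the
vertices that read it.
\end{proof}

\subsection{NP-Completeness}

Put $\kappa=\binom{q+1}{2}\ge3$. The reduction is from the following problem.

\problembox{\textsc{$\kappa$-Coloring}}
{a simple graph $\Gamma=(U,E)$ with edges $u_ju'_j$, $j\in[m]$, where $m\ge1$.}
{Does $\Gamma$ have a proper coloring with $\kappa$ colors?}

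It is NP-complete for three colors \cite{gjs}, and hence for $\kappa$ colors by
joining a clique on $\kappa-3$ new vertices to the graph.

\begin{theorem}[Main theorem]
\label{thm:main}
For every $q\ge2$ there are constants $h_0$ and $\omega_0$ such that
$\Multi(q,h_0,\omega_0)$ is NP-complete.
\end{theorem}

We build a network $G_\Gamma$ in three steps.

\emph{Source.} Choose $d\ge1$ with $q^d\ge|Z|$, and a surjection
$\zeta\mapsto z(\zeta)$ from $A^d$ onto $Z$. Let $h_0=d+3$ and take the rigid
source of rate $h_0$. Write its message as
\[
x=(a,v,\zeta,r)\in A\times A\times A^d\times A.
\]
The message specifies the state $z(\zeta)=(t_0,t_1,s_0,s_1)$ and the data: $w_0$
is the point of $t_0$ numbered $a$, and $v_1=v$. Encode members of $T$ and hints
injectively as words of fixed length over $A$.

The coordinate $r$ serves only to make functions balanced. If $\varphi:X\to A$
does not depend on $r$, then $\varphi+r$ is balanced, and so is $r$ itself. To
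\emph{supply} $\varphi$ to a gate means to add arcs to that gate from
$e_{\varphi+r}$ and $e_r$. A word is supplied by supplying each of its symbols.

\emph{Vertex gates.} For each $u\in U$ add a gate $c_u$ and supply it with
$t_1$. Fix $M\subseteq T$ with $|M|=q+1$, for example the $q$-element subsets of
a set of $q+1$ points. Let $\mu:T\to T$ send all of $M$ to one member of $M$ and
fix everything else.

\emph{Ladder.} Let $N=2m$. For each $n\in[N]$ add two gates, which together
carry $w_n$, and one gate $v_{n+1}$. They are wired as follows, where reading
$w_0$ or $v_1$ means being supplied with it.
\begin{itemize}[nosep]
\item The gate $v_{n+1}$ reads $w_{n-1}$ and $w_n$, and is supplied with
  $s_{n-1}$.
\item For even $n$, the gates of $w_n$ read $v_n$ and are supplied with $t_0$.
\item For $n=2j-1$, the gates of $w_n$ read $v_n$, $c_{u_j}$ and $c_{u'_j}$, and
  are supplied with $\mu(t_1)$.
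\end{itemize}
Finally add one \emph{last receiver}. It reads $w_N$, $v_{N+1}$, and the gates
$e_{\zeta_1},\dots,e_{\zeta_d},e_r$ of the coordinate functions.

The number $\omega_0$ of receivers is one more than the number of separating
subfamilies of $\calB$, so it depends only on $q$. The network has $O(|U|+m)$
vertices and arcs, and can be built in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:np}, it suffices to show that $G_\Gamma$ is solvable if and
only if $\Gamma$ is $\kappa$-colorable. We use the two-element subsets of $M$ as
the $\kappa$ colors. Given functions $\gamma_u:T\to A$ for $u\in U$, define
advice functions by
\begin{equation}
\label{eq:advice}
\rho_{2j}(t)=t,\qquad
\rho_{2j-1}(t)=\bigl(\mu(t),\gamma_{u_j}(t),\gamma_{u'_j}(t)\bigr)
\qquad(j\in[m]).
\end{equation}
The function $\rho_{2j-1}$ is injective exactly when there is no two-element
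subset of $M$ on which both $\gamma_{u_j}$ and $\gamma_{u'_j}$ are constant.

\emph{Completeness.} Take a proper coloring of $\Gamma$. Since $|M|=q+1$, we can
choose $\gamma_u$ so that the color of $u$ is the only two-element subset of $M$
on which it is constant. Then all functions \eqref{eq:advice} are injective, and
Theorem~\ref{thm:ladder} gives a lossless code. In $G_\Gamma$, set
$e_\beta=\beta$. Each gate recovers what is supplied to it by subtracting $r$.
Let $c_u=\gamma_u(t_1)$ and run the lossless code on the ladder gates. The
receivers of the rigid source decode. The last receiver knows $\zeta$ and $r$,
and hence the state. It recovers $(w_0,v_1)$, and from these $(a,v)$.

\emph{Soundness.} Suppose that $G_\Gamma$ is solvable. By
Corollary~\ref{cor:normal}, take a solution with $e_\beta=\beta$. Restrict
attention to messages with $r=0$. A gate supplied with $\varphi$ then receives
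on the corresponding arcs only $\varphi$ and the constant $0$. So
$c_u=\gamma_u(t_1)$ for some $\gamma_u:T\to A$, and the ladder gates have the
form \eqref{eq:rung} with the advice functions \eqref{eq:advice}.

For each fixed $\zeta$, the last receiver must recover $(a,v)$ from
$(w_N,v_{N+1})$. Every state equals $z(\zeta)$ for some $\zeta$, so the ladder
code is lossless. By Theorem~\ref{thm:ladder}, each $\rho_{2j-1}$ is injective.
Since $|M|>q$, each $\gamma_u$ is constant on some two-element subset of $M$.
Give $u$ one such subset as its color. The ends of edge $j$ receive different
colors because $\rho_{2j-1}$ is injective.
\end{proof}

\begin{remark}[Running time]
The Exponential Time Hypothesis excludes time $2^{o(|U|+m)}$ for $3$-coloring
\cite{ipz}. Our reduction has linear size, so under that hypothesis the bound
$2^{O(n)}$ of Lemma~\ref{lem:np} cannot be improved to $2^{o(n)}$ for
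$\Multi(q,h_0,\omega_0)$.
\end{remark}

\begin{remark}[The binary case]
For $q=2$, the set $T$ consists of the six edges of $K_4$, and the $C_i$ form a
triangle. For a fixed edge, $36-(9+9-1)=19$ ordered pairs of edges have empty
common intersection with it. So $(t,t')$ lies in $20$ hints if $t$ is one of the
$C_i$, and in one hint otherwise. Hence $|Z|=(3\cdot20+3)^2=3969\le2^{12}$, and
we may take $h_0=15$.
\end{remark}

\subsection{Solutions Have No Bounded Witness}

A gate is \emph{forwarding} in a code if its value is constant or is determined
by the value of a single vertex that it reads. Otherwise it is \emph{coding}.
The following statement needs no complexity assumption.

\begin{corollary}[Unbounded encoding complexity]
\label{cor:witness}
For every $N\ge1$ there is a solvable instance of $\Multi(q,h_0,\omega_0)$ with
$O(N)$ vertices and arcs in which every solution over $A$ has at least $N$
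coding gates. Moreover, no solution over $A$ uses only the arcs of fewer than
$N$ paths.
\end{corollary}

\begin{proof}
Use the construction above with $N$ rungs and no vertex gates, and supply $t_n$
to $w_n$ for every $n$. The completeness argument shows that this network is
solvable. Take any solution and normalize it as in Corollary~\ref{cor:normal},
which does not affect which gates are forwarding. Setting $r=0$ gives a lossless
ladder code, as in the soundness argument.

Suppose that both gates of some $w_n$ are forwarding. Every pair
$(v_n,t_n)\in A\times T$ occurs, by Lemma~\ref{lem:tight}(a) and
Fact~\ref{fact:extend}. So each coordinate of $f_n(v,t)$ is a function of $v$
alone or of $t$ alone. Any two of the sets $H_n(t)$ are then equal or disjoint.
But by Theorem~\ref{thm:ladder} these sets range over all of $T$, which contains
distinct intersecting sets. Hence each $w_n$ contains a coding gate.

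In particular, for each $n$ the solution uses an arc from some $e_\beta$ into a
gate of $w_n$. A path contains at most one of the gates $e_\beta$, and so at most
one of these arcs.
\end{proof}

\section{Unicast Sessions and Fixed Points}
\label{sec:unicast}

The reductions of \cite{dz,katw} add sessions or rate in proportion to the total
demand. In Theorem~\ref{thm:main} the total demand is constant, so they give
hardness with constant parameters.

\begin{theorem}[Fixed number of sessions]
\label{thm:unicast}
Let $q\ge2$ and $k_0=h_0\omega_0$. For every fixed $k\ge k_0$, both $\Uni(q,k)$
and $\TwoUni(q,k)$ are NP-complete.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:np}. Lemma~\ref{lem:to-unicast} reduces
$\Multi(q,h_0,\omega_0)$ to $\Uni(q,k_0)$. For larger $k$, add sessions joined
by private paths. Lemma~\ref{lem:to-two} reduces $\Uni(q,k)$ to $\TwoUni(q,k)$.
\end{proof}

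An \emph{automata network} is a map $f:A^V\to A^V$, called a \emph{Boolean
network} when $q=2$. Its \emph{interaction graph} has vertex set $V$ and an arc
$u\to v$ exactly when the coordinate $f_v$ depends on the variable $u$.

\problembox{$\Fix(q,K)$}
{a digraph $D$, with loops allowed.}
{Is $D$ the interaction graph of an automata network over $A$ with at least $K$
fixed points?}

\begin{theorem}[Fixed points on unsigned digraphs]
\label{thm:fix}
For every $q\ge2$ there is a constant $K_0$ such that $\Fix(q,K)$ is NP-complete
for every fixed $K\ge K_0$.
\end{theorem}

Following \cite{riis}, we feed each output of a unicast network back into its
source. The resulting digraph allows $q^k$ fixed points exactly when the network
is solvable. It remains to make every arc essential and to adjust the threshold.
The full proof is in Appendix~\ref{app:fix}.

\section{Discussion and Open Problems}
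\label{sec:discussion}

For routing and for linear codes over a fixed field, fixing the number of
sessions makes solvability polynomial. For arbitrary codes, a fixed set of
receivers can enforce any number of decoding demands inside the network, and the
problem is NP-complete. Our constants are very large, because the rigid source
has a receiver for every separating family. This suggests the following
problems.
\begin{enumerate}[nosep]
\item \emph{The least number of sessions.} What is the least $k$ for which
  $\Uni(2,k)$ is NP-complete? We do not settle the case $k=3$.
\item \emph{Dependence on the alphabet.} Is there a single $k$ for which
  $\Uni(q,k)$ is NP-complete for all $q\ge2$? For multicast over prime power
  alphabets, hardness requires more than $q$ receivers unless
  $\mathrm{P}=\mathrm{NP}$ \cite{jaggi}.
\item \emph{The least number of fixed points.} $\Fix(2,K)$ is polynomial for
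  $K\le2$ and NP-complete for large $K$. Where does the change occur?
\end{enumerate}

All statements here are about zero-error solvability over a prescribed alphabet.
They include every fixed block length, by enlarging $q$. They do not address
capacity, where the block length is unbounded.

\section*{AI Use Statement}
This paper was written by an AI system. None of its proofs relies on computer
calculation.

\begin{thebibliography}{99}\small

\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow. \emph{IEEE Trans. Inf. Theory}, 46(4), 2000.

\bibitem{bgs} M.~Bellare, O.~Goldreich, and M.~Sudan.
Free bits, PCPs, and nonapproximability---towards tight results.
\emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{bdpr} F.~Bridoux, A.~Durbec, K.~Perrot, and A.~Richard.
Complexity of fixed point counting problems in Boolean networks.
\emph{J. Comput. Syst. Sci.}, 126, 2022. arXiv:2012.02513.

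\bibitem{bgkr} F.~Bridoux, M.~Gadouleau, D.~C. Kutner, and A.~Richard.
Period Piece: NEXPTIME-complete problems on digraphs via Boolean network
dynamics. arXiv:2610.16561, 2026.

\bibitem{clff} K.~Cai, K.~B. Letaief, P.~Fan, and R.~Feng.
On the solvability of 2-pair unicast networks---a cut-based characterization.
arXiv:1007.0465, 2010.

\bibitem{cg} T.~Chan and A.~Grant.
Dualities between entropy functions and network codes.
\emph{IEEE Trans. Inf. Theory}, 54(10), 2008.

\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger.
Insufficiency of linear coding in network information flow.
\emph{IEEE Trans. Inf. Theory}, 51(8), 2005.

\bibitem{dz} R.~Dougherty and K.~Zeger.
Nonreversibility and equivalent constructions of multiple-unicast networks.
\emph{IEEE Trans. Inf. Theory}, 52(11), 2006.

\bibitem{fhw} S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
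\emph{Theor. Comput. Sci.}, 10(2), 1980.

\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theor. Comput. Sci.}, 1(3), 1976.

\bibitem{gr} C.~Godsil and G.~Royle. \emph{Algebraic Graph Theory}.
Springer, 2001.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{inpry} K.~Iwama, H.~Nishimura, M.~Paterson, R.~Raymond, and
S.~Yamashita. Polynomial-time construction of linear network coding.
In \emph{ICALP}, 2008.

\bibitem{jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain,
and L.~Tolhuizen. Polynomial time algorithms for multicast network code
construction. \emph{IEEE Trans. Inf. Theory}, 51(6), 2005.

\bibitem{jgc} T.~Jiang, M.~Gao, and S.~Cai.
Hardness and tractability of binary quantized neural network training in low
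dimensions. arXiv preprint, September 2026.

\bibitem{katw} S.~Kamath, V.~Anantharam, D.~Tse, and C.-C. Wang.
The two-unicast problem. arXiv:1506.01105, 2015.

\bibitem{ls} M.~Langberg and A.~Sprintson.
On the hardness of approximating the network coding capacity.
\emph{IEEE Trans. Inf. Theory}, 57(2), 2011.

\bibitem{lsb} M.~Langberg, A.~Sprintson, and J.~Bruck.
The encoding complexity of network coding.
\emph{IEEE Trans. Inf. Theory}, 52(6), 2006.

\bibitem{ll} A.~Rasala Lehman and E.~Lehman.
Complexity classification of network information flow problems.
In \emph{SODA}, 2004.

\bibitem{li} C.~T. Li.
Undecidability of network coding, conditional information inequalities, and
conditional independence implication.
\emph{IEEE Trans. Inf. Theory}, 69(6), 2023.

\bibitem{riis} S.~Riis. Information flows, graphs and their guessing numbers.
\emph{Electron. J. Combin.}, 14, R44, 2007.

\bibitem{ws} C.-C. Wang and N.~B. Shroff.
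Pairwise intersession network coding on directed networks.
\emph{IEEE Trans. Inf. Theory}, 56(8), 2010. Preliminary version in
\emph{ISIT}, 2007.

\bibitem{wit} H.~S. Witsenhausen.
The zero-error side information problem and chromatic numbers.
\emph{IEEE Trans. Inf. Theory}, 22(5), 1976.

\end{thebibliography}

\appendix

\section{The Edge Model}
\label{app:prelim}

In the usual model, a network is an acyclic multigraph. Each edge carries one
symbol, computed from the symbols entering its tail and any messages held there.

Given a network in our sense, replace each gate $g$ by an edge $g^-\to g^+$. For
a source or receiver $u$, put $u^-=u^+=u$. Replace each arc $u\to v$ by an edge
$u^+\to v^-$, or by $h$ parallel edges if $u$ is a source of rate $h$. A
solution of the gate network gives a solution of the edge network by copying.
Conversely, define the value of $g$ as the symbol on $g^-\to g^+$. The edges
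leaving $g^+$ carry functions of this symbol, which can be absorbed into the
vertices that read $g$, and likewise for edges leaving a source. So solvability
over $A$ is preserved. If the node $g^-$ only forwards a symbol, then $g$ is a
forwarding gate, so Corollary~\ref{cor:witness} also bounds the number of coding
nodes in the edge model.

In the other direction, turn each edge into a gate that reads the edges entering
its tail and the sources located there. Both translations take polynomial time
and keep the messages and demands unchanged.

\section{The Unicast Reductions}
\label{app:unicast}

The constructions in this appendix follow \cite{dz} and \cite{katw}. Both use
two simple facts.

\begin{fact}
\label{fact:count}
If a tuple of $h$ gate values determines a message in $A^h$, then the tuple is a
bijective function of that message alone.
\end{fact}

\begin{proof}
The decoding map $A^h\to A^h$ is surjective, hence bijective.
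\end{proof}

\begin{lemma}[Butterfly]
\label{lem:butterfly}
Let $x,y:\Omega\to A$ and $E:A^2\to A$. For $(\xi,p)\in\Omega\times A$ put
$e=E(x(\xi),p)$. If $(e,p)$ determines $x$ and $(e,y)$ determines $p$, then $y$
determines $x$.
\end{lemma}

\begin{proof}
For fixed $\xi$, the second hypothesis makes $p\mapsto E(x(\xi),p)$ injective,
hence bijective. Suppose that $y(\xi)=y(\xi')$, and choose $p,p'$ with
$E(x(\xi),p)=E(x(\xi'),p')=0$. The second hypothesis gives $p=p'$, and the first
then gives $x(\xi)=x(\xi')$.
\end{proof}

A network is in \emph{standard form} if all sources have rate one and each
receiver reads a single gate, its \emph{output}, which nothing else reads. Any
network can be put in this form without affecting solvability. Split each source
of rate $h$ into $h$ sources of rate one with the same out-neighbors. Replace a
receiver demanding that source by $h$ outputs that read what the receiver read,
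each with a new receiver demanding one of the $h$ symbols. By
Fact~\ref{fact:count}, a solvable network in standard form has a solution in
which each output equals the demanded symbol.

\begin{lemma}
\label{lem:to-unicast}
$\Multi(q,h,\omega)$ reduces in polynomial time to $\Uni(q,h\omega)$.
\end{lemma}

\begin{proof}
Put the network in standard form, with $h\omega$ receivers. Suppose that two
receivers, with outputs $y$ and $y'$, demand the same symbol $x$. Delete these
receivers. Add a source $p$ and a gate $e$ reading $y$ and $p$. Add an output
$o$ reading $e$ and $p$, whose receiver demands $x$, and an output $o'$ reading
$e$ and $y'$, whose receiver demands $p$.

A solution of the old network with $y=y'=x$ extends by $e=y+p$, $o=e-p$ and
$o'=e-y'$. Conversely, take a solution of the new network. The old gates do not
depend on $p$. Setting $p=0$ shows that $y$ determines $x$. By
Fact~\ref{fact:count}, $y$ is a function of $x$, so $e$ is a function of
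$(x,p)$. Lemma~\ref{lem:butterfly}, with $\Omega$ the set of old message tuples,
shows that $y'$ also determines $x$. So the old network is solvable.

This step keeps the standard form and the number of receivers, adds one source,
and leaves every source demanded. After $h\omega-h$ steps, every source is
demanded exactly once.
\end{proof}

\begin{lemma}
\label{lem:to-two}
$\Uni(q,k)$ reduces in polynomial time to $\TwoUni(q,k)$.
\end{lemma}

\begin{proof}
Take an instance in standard form, with sources $x_j$ and corresponding outputs
$y_j$, $j\in[k]$. Delete its receivers and add two sources $S,S'$ of rate $k$.
Turn each $x_j$ into a gate reading $S$. For each $j$ add four gates: $p_j$
reads $S'$; $e_j$ reads $x_j,p_j$; $o_j$ reads $e_j,p_j$; and $o'_j$ reads
$e_j,y_j$. One receiver reads $o=(o_j)_j$ and demands $S$. The other reads
$o'=(o'_j)_j$ and demands $S'$.

Given a solution with $y_j=x_j$, let $x_j$ and $p_j$ be the $j$th symbols of $S$
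and $S'$, and set $e_j=x_j+p_j$, $o_j=e_j-p_j$ and $o'_j=e_j-y_j$.

Conversely, take a solution of the new network. Every path from $S$ passes
through some $x_j$, so by Lemma~\ref{lem:trace} the tuple $x=(x_j)_j$ is an
injective, hence bijective, function of the first message. Likewise $p=(p_j)_j$
is a bijective function of the second. We may therefore regard $x$ and $p$ as
the messages. By Fact~\ref{fact:count}, $o$ is a bijective function of $x$ and
$o'$ is a bijective function of $p$.

By the wiring, $o_j$ is a function of $(x_j,p_j)$ and $o'_j$ is a function of
$(x,p_j)$. So $o_j$ depends only on $x_j$, and $o'_j$ only on $p_j$. Since $o$
and $o'$ are bijective, these functions of one symbol are permutations. Hence
$(e_j,p_j)$ determines $x_j$ and $(e_j,y_j)$ determines $p_j$. By
Lemma~\ref{lem:butterfly}, with $\Omega=A^k$ the set of values of $x$, each
$y_j$ determines $x_j$. So the original instance is solvable.
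\end{proof}

\section{Proof for Fixed Points}
\label{app:fix}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
\emph{Membership in NP.} Guess $K$ distinct points of $A^V$. For a vertex $v$ of
in-degree $\delta$, requiring these points to be fixed prescribes $f_v$ on at
most $K$ points of $A^\delta$. Check that the prescriptions are consistent. It
remains to decide whether they extend to a function that depends on all $\delta$
arguments.

If $q^\delta>K(1+\delta(q-1))$, some point of $A^\delta$ has Hamming distance at
least two from every prescribed point. Giving it the value $0$ and its neighbors
the value $1$ makes every argument essential, so an extension exists. Otherwise
$\delta$ is bounded by a constant, and we can try all functions.

\emph{Closing the network.} Let $k=k_0$ and take an instance of $\Uni(q,k)$ in
standard form, with sources $x_j$ and outputs $y_j$. Delete the receivers and
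add the arcs $y_j\to x_j$, obtaining a digraph $D_0$. An automata network $f$
whose interaction graph is contained in $D_0$ amounts to a code together with
functions $f_{x_j}:A\to A$. A fixed point is determined by its restriction
$x\in A^k$ to the sources. A given $x$ extends to a fixed point exactly when
$f_{x_j}(y_j(x))=x_j$ for all $j$. So $f$ has at most $q^k$ fixed points, and
some such $f$ has $q^k$ if and only if the instance is solvable.

\emph{Making all arcs essential.} Form $D_1$ from $D_0$ by replacing each arc
$u\to v$ with two paths $u\to a_{uv}\to v$ and $u\to a'_{uv}\to v$ through new
vertices. Given an automata network with interaction graph $D_1$, substitute the
functions of the new vertices into those of the old ones. The result has the
same number of fixed points, and its interaction graph is contained in $D_0$.

Conversely, let $f$ have interaction graph contained in $D_0$. Let each new
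vertex copy its in-neighbor. For an old vertex $v$, write $a=(a_{uv})_u$ and
$a'=(a'_{uv})_u$, and put
\[
f'_v(a,a')=
\begin{cases}
f_v(a)&\text{if }a=a',\\
f_v(0,\dots,0)+1&\text{otherwise.}
\end{cases}
\]
Changing any one coordinate of the zero vector changes $f'_v$, so the
interaction graph of $f'$ is exactly $D_1$. At a fixed point we have $a=a'$ for
every $v$, so $f'$ and $f$ have equally many fixed points. The maximum number of
fixed points with interaction graph $D_1$ is therefore $q^k$ if the instance is
solvable, and at most $q^k-1$ otherwise.

\emph{Adjusting the threshold.} Choose a constant $c$ with
$(q^k-1)^c\le q^{kc-1}$, and put $K_0=q^{kc}$. Given $K\ge K_0$, choose $i\ge0$
with $q^{kc+i-1}<K\le q^{kc+i}$. Let $D$ be the disjoint union of $c$ copies of
$D_1$ and $i$ vertices that carry only a loop. The maximum number of fixed
points is multiplicative over disjoint unions and equals $q$ for a loop. For $D$
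it is thus $q^{kc+i}\ge K$ if the instance is solvable, and at most
$(q^k-1)^cq^i<K$ otherwise. Theorem~\ref{thm:unicast} completes the proof.
\end{proof}

\end{document}
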